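# Optimal estimation of surface area from Hausdorff approximations: rough boundaries and sharp constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of the surface area of a compact set $S\subset\mathbb R^d$ from an arbitrary data set whose Hausdorff distance to $S$ is at most a known number $\varepsilon$. Aaron, Cholaquidis and Fraiman introduced an estimator based on Crofton's formula and bounded its error by $O(\sqrt\varepsilon)$, under two rolling conditions and a further regularity hypothesis.

We assume only that $S$ has finite perimeter and that its perimeter measure satisfies a lower density bound on $\partial S$. The error of the same estimator is then at most a constant times a modulus $K_S(\varepsilon)$, which measures the roughness of the normal and tends to zero. For every such $S$, this order is optimal over the sets whose modulus is at most a suitable multiple of $K_S$. The resulting optimal rates are $\varepsilon^{2s/(1+s)}$ for $C^{1,s}$ domains and $\varepsilon$ for Lipschitz domains whose normal has bounded variation.

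Under the inside and outside $\alpha$-rolling conditions, with data inside $S$, we also find the constant: the minimax relative error is asymptotic to $(d-1)\varepsilon/(2\alpha)$ as $d\varepsilon/\alpha\to0$.

## 1 Introduction

Recovering the area of a boundary from a cloud of points is a basic problem in set estimation and in geometric inference. It is delicate because area is not continuous for the Hausdorff distance $d_H$.

This work concerns the deterministic form of the problem. One observes a compact set $\mathcal X$, such as a finite sample or a trajectory, and knows that $d_H(\mathcal X,S)\le\varepsilon$. We determine how accurately the area of $\partial S$ can be recovered from this information.

Our starting point is Theorem 1 of Aaron, Cholaquidis and Fraiman (2020). Their estimator $\hat I$ inserts into Crofton's formula a corrected count of the intersections of lines with the Devroye–Wise estimator of $S$. They prove that its error is $O(\sqrt\varepsilon)$ under three assumptions:

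- $\mathcal X\subset S$;
- $S$ satisfies the inside and outside rolling conditions;
- $\partial S$ is $(C,\varepsilon_0)$-regular, which is a restriction on its apparent contours in all directions.

A later version of their paper reaches $O(\varepsilon)$ with a truncated count, assuming in addition that every line meets $\partial S$ a bounded number of times.

Related results come from geometric inference. Chazal, Cohen-Steiner, Lieutier and Thibert (2009) prove $O(\sqrt\varepsilon)$ stability for the curvature measures of parallel sets. Edelsbrunner and Pausinger (2016) combine Crofton's formula with persistent homology. The strongest result we know is that of Cohen-Steiner and Commaret (2024), who estimate all intrinsic volumes at the rate $O(\varepsilon)$ from noisy data. For the area they use a count of the same kind as $\hat I$. They require positive $\mu$-reach, and their bounds involve total curvatures of the set and of its parallel sets. The linear order for smooth sets is therefore known. For rough sets, consistency of other estimators can be deduced from the results of Ambrosio, Colesanti and Villa (2008) on outer Minkowski content, which give no rate.

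We go beyond these results in two directions.

First, we make no assumption of curvature or reach. For every compact set of finite perimeter whose perimeter measure has a lower density bound on $\partial S$, Theorem 1 bounds the error of $\hat I$ by a constant times a modulus $K_S(\varepsilon)$. The data need not lie in $S$. Theorem 2 gives a matching lower bound near each such set. Thus one estimator, tuned only by $\varepsilon$, has the optimal order for Hölder, fractional Sobolev and bounded variation normals.

Second, for rolling sets and inner data we find the sharp constant (Theorems 3 and 4). A new Crofton estimator attains it asymptotically. We also construct an estimator which does not use the rolling radius $\alpha$, and whose ratio to the true area lies between $(1-\varepsilon/2\alpha)^{d-1}$ and $(1+\varepsilon/2\alpha)^{d-1}$ whenever $\alpha>\varepsilon$. These bounds are exactly optimal in the sense of Theorem 4.

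All our optimality statements concern the worst case over the data. They do not concern the iid model, where faster rates are possible.

Section 2 fixes the notation and the shape restrictions. Section 3 recalls Crofton's formula and defines $K_S$. The estimators are described in Section 4, and the results are stated in Section 5. The Appendix contains the proofs.

## 2 Some preliminaries

Throughout, $d\ge2$ and $m=d-1$. The closed and open balls are $\mathcal B(x,r)$ and $\mathring{\mathcal B}(x,r)$, and $B(A,r)=\{z:d(z,A)\le r\}$. We write $|A|_k$ for $k$-dimensional Hausdorff measure and $\|\cdot\|$ for the operator norm. The quantity to be estimated is
$$P(S)=|\partial S|_m .$$
The sets $S$ and $\mathcal X$ are always compact and nonempty. Constants $C$ may change from line to line.

We use the basic theory of sets of finite perimeter; see Ambrosio, Fusco and Pallara (2000) or Maggi (2012). Such a set has a rectifiable reduced boundary $\partial^*S\subset\partial S$ with outward unit normal $\eta$. If $\sigma$ is $m$-dimensional Hausdorff measure restricted to $\partial^*S$, then $\int_S\operatorname{div}\xi=\int\langle\xi,\eta\rangle\,d\sigma$ for Lipschitz maps $\xi$.

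**Definition 1.** A set $S$ has a *$(\delta,r_0)$-standard boundary* if it has finite perimeter and
$$\sigma(\mathcal B(x,r))\ge\delta r^m\qquad\text{for all }x\in\partial S,\ 0<r\le r_0 .$$

The closure of a bounded Lipschitz domain has a standard boundary. By the relative isoperimetric inequality, so does any $S$ of finite perimeter such that $S$ and $S^c$ both fill a fixed proportion of each small ball centred on $\partial S$.

Two consequences will be used. A Radon measure whose upper $m$-density is at least $c$ on a Borel set dominates $c$ times Hausdorff measure on that set (Ambrosio, Fusco and Pallara (2000), Theorem 2.56). Hence $|\partial S\setminus\partial^*S|_m=0$, so $\partial S$ is rectifiable and $P(S)=\sigma(\mathbb R^d)$.

Next, for $r\le r_0$, a maximal disjoint family of balls of radius $r$ centred on $\partial S$ has at most $P(S)/(\delta r^m)$ members. Tripling their radii covers $B(\partial S,r)$, so
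$$|B(\partial S,r)|_d\le C(d,\delta)\,P(S)\,r,\qquad 0<r\le r_0. \tag{1}$$

**Definition 2.** A set $S$ satisfies the *inside corkscrew condition* with constants $(c_0,r_0)$, where $0<c_0\le1$, if $S\cap\mathcal B(x,r)$ contains a closed ball of radius $c_0r$ for all $x\in S$ and $0<r\le r_0$.

**Definition 3.** A set $S$ satisfies the *inside and outside $\alpha$-rolling conditions*, written $S\in\mathcal R_\alpha$, if each $x\in\partial S$ has a unit vector $\eta_x$ with $\mathring{\mathcal B}(x-\alpha\eta_x,\alpha)\subset S$ and $\mathring{\mathcal B}(x+\alpha\eta_x,\alpha)\subset S^c$.

We recall the standard geometry of $S\in\mathcal R_\alpha$ (Federer (1959), Walther (1999)). The boundary is a $C^1$ hypersurface whose normal is $1/\alpha$-Lipschitz. The principal curvatures $\kappa_1,\dots,\kappa_m$ exist almost everywhere, and $|\kappa_i|\le1/\alpha$.

Let $b=d(\cdot,S)-d(\cdot,S^c)$ be the signed distance. The map $(x,t)\mapsto x+t\eta_x$ is a locally bi-Lipschitz bijection from $\partial S\times(-\alpha,\alpha)$ onto $\{|b|<\alpha\}$, with Jacobian
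$$\prod_{i=1}^m(1+t\kappa_i)\in\big[(1-|t|/\alpha)^m,\ (1+|t|/\alpha)^m\big]. \tag{2}$$
At $x+t\eta_x$ we have $b=t$ and $\nabla b=\eta_x$. Almost everywhere, $D^2b$ has the eigenvalue $0$ in the normal direction and the eigenvalues $\kappa_i/(1+t\kappa_i)$ in the principal directions.

Finally, the *$\alpha$-convex hull* $C_\alpha(\mathcal X)$ is the complement of the union of all open balls of radius $\alpha$ that miss $\mathcal X$.

## 3 Crofton's formula and the roughness modulus

For a unit vector $\theta$ and $y\in\theta^\perp$, let $r_{\theta,y}=y+\mathbb R\theta$. The symbol $\mathbb E$ denotes the average over $\theta$ uniform on the sphere. Put
$$\beta=\mathbb E|\theta_1|=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}\ \ge\ \mathbb E\theta_1^2=\frac1d .$$
Crofton's formula (Federer (1969), Theorem 3.2.26) states that every $m$-rectifiable Borel set $Z$ of finite measure satisfies
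$$|Z|_m=\frac1\beta\,\mathbb E\int_{\theta^\perp}\#(Z\cap r_{\theta,y})\,dy . \tag{3}$$
Here rectifiable means covered, up to a null set, by countably many Lipschitz images of $\mathbb R^m$.

We now define the quantity that governs the error. A *test field* is a compactly supported Lipschitz map $\xi:\mathbb R^d\to\mathbb R^d$ with $|\xi|\le1$.

**Definition 4.** For $S$ with a standard boundary and a test field $\xi$, let
$$\mathcal E_S(\xi)=\int(1-\langle\xi,\eta\rangle)\,d\sigma,\qquad L_S(\xi)=\sup_{r>0}\frac1r\int_{B(\partial S,r)}\|D\xi\| .$$
The *roughness modulus* of $S$ is
$$K_S(t)=\inf_\xi\big\{\mathcal E_S(\xi)+tL_S(\xi)\big\},\qquad t>0 .$$

The first term is a version of De Giorgi's excess. It is quadratic in the deviation from the normal, since
$$1-\langle\xi,\eta\rangle=\tfrac12|\xi-\eta|^2+\tfrac12(1-|\xi|^2). \tag{4}$$
The second term measures the total variation of $\xi$ near the boundary. The two are combined as in Peetre's $K$-functional.

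The function $K_S$ is nondecreasing, and $K_S(t)/t$ is nonincreasing. Moreover,
$$P(S)\min\Big\{1,\frac{t}{d\operatorname{diam}(S)}\Big\}\le K_S(t)\le P(S),\qquad \lim_{t\to0}K_S(t)=0. \tag{5}$$
The first inequality follows from
$$P(S)=\mathcal E_S(\xi)+\int_S\operatorname{div}\xi\le\mathcal E_S(\xi)+d\operatorname{diam}(S)L_S(\xi),$$
and the second from the choice $\xi=0$. The limit holds because $\mathcal E_S(\xi)$ can be made arbitrarily small, by the definition of perimeter, while $L_S(\xi)$ is always finite by (1).

**Example.** Let $S$ consist of the origin and the balls of centre $2^{-k}e_1$ and radius $r_k=2^{-k}/8$, for $k\ge1$. Its boundary is standard, because every small ball about the origin contains one of the spheres, of comparable radius. Its $\mu$-reach vanishes for every $\mu>0$, and its total Gauss curvature is infinite.

For each ball with $r_k>t$, take a radial field which equals $\eta$ on the sphere, is supported in the concentric ball of radius $2r_k$, and has Lipschitz constant $1/r_k$. The supports are disjoint, and the sum of these fields gives
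$$K_S(t)\le C\sum_{r_k\le t}r_k^m+Ct\sum_{r_k>t}r_k^{m-1}.$$
This is $O(t)$ for $d\ge3$ and $O(t\ln(1/t))$ for $d=2$.

## 4 The estimators

Let $V$ be compact, and let $A\subset V$ be compact or open. Denote by $n_{A,V}(\theta,y)$ twice the number of connected components of $V\cap r_{\theta,y}$ that meet $A$, and put
$$I(A,V)=\frac1\beta\,\mathbb E\int_{\theta^\perp}n_{A,V}(\theta,y)\,dy .$$
The integrand is measurable. Indeed, $n_{A,V}\ge2k$ means that the line contains $k$ points of $A$ separated by points of $V^c$, and this defines a projection of a $\sigma$-compact set.

### 4.1 Devroye–Wise based approach

The estimator of Aaron, Cholaquidis and Fraiman is
$$\hat I=I\big(B(\mathcal X,\varepsilon),\,B(\mathcal X,4\varepsilon)\big).$$
They describe it by merging consecutive components of $B(\mathcal X,\varepsilon)\cap r_{\theta,y}$ when the gap between them stays within $4\varepsilon$ of the data. For finite $\mathcal X$, the choice between strict and weak inequalities affects only a null set of lines. With $n$ data points, the count on one line is obtained by sorting at most $2n$ intervals.

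### 4.2 $\alpha$-convex hull based approach

When $\alpha$ is known, we count the components of the Devroye–Wise section that enter the $\alpha$-convex hull:
$$\tilde I=I\big(\operatorname{int}C_\alpha(\mathcal X),\,B(\mathcal X,\varepsilon)\big).$$
We use this estimator when $S\in\mathcal R_\alpha$ and $\mathcal X\subset S\subset B(\mathcal X,\varepsilon)$, in which case $C_\alpha(\mathcal X)\subset S$. The two line sections it requires are those computed in Section 5 of Aaron, Cholaquidis and Fraiman (2020).

### 4.3 Variational approach

In the spirit of optimal recovery (Micchelli and Rivlin (1977)), define
$$I^*=\inf\Big\{\Big(1+\frac{\varepsilon}{2\alpha'}\Big)^mP(S'):\ \alpha'>\varepsilon,\ S'\in\mathcal R_{\alpha'},\ \mathcal X\subset S'\subset B(\mathcal X,\varepsilon)\Big\}.$$
This estimator depends only on $\mathcal X$ and $\varepsilon$. We do not claim that it can be computed efficiently.

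## 5 Main results

### 5.1 Sets with a standard boundary

**Theorem 1.** *Let $S$ have a $(\delta,r_0)$-standard boundary, and let $d_H(\mathcal X,S)\le\varepsilon\le r_0$. Then*
$$-10d\,K_S(\varepsilon)\ \le\ \hat I-P(S)\ \le\ C\,K_S(\varepsilon),$$
*where $C$ depends only on $d$ and $\delta$. In particular, $\hat I\to P(S)$ as $\varepsilon\to0$, uniformly in $\mathcal X$.*

We call $S$ a *Lipschitz domain with charts $g_j$* if $\partial S$ is covered by finitely many open sets $U_j$ such that, in suitable orthonormal coordinates,
$$S\cap U_j=\{(x',x_d)\in U_j:x_d\le g_j(x')\},$$
where $g_j:\mathbb R^m\to\mathbb R$ is Lipschitz with compact support.

**Corollary 1.** *Let $S$ be a Lipschitz domain with charts $g_j$, let $d_H(\mathcal X,S)\le\varepsilon$, and let $0<s<1$. As $\varepsilon\to0$:*

1. *if each $\nabla g_j$ has bounded variation, then $\hat I=P(S)+O(\varepsilon)$;*
2. *if each $\nabla g_j$ is $s$-Hölder, or belongs to the Sobolev space $W^{s,2/(1+s)}$, then $\hat I=P(S)+O(\varepsilon^{2s/(1+s)})$.*

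The first case includes convex bodies, Lipschitz polyhedra and all rolling sets. It puts no integrability condition on products of curvatures. In the second case the boundary need not have curvature at any point.

The next theorem shows that, near every $S$, there is a set which is no rougher at any scale, up to a constant, and whose area the data cannot distinguish from that of $S$.

**Theorem 2.** *Let $S$ have a $(\delta,r_0)$-standard boundary, and let $0<\varepsilon\le r_0$. There are a smoothly diffeomorphic image $S'$ of $S$ and a finite set $\mathcal X$ such that:*

1. *$S'$ has a $(4^{-m}\delta,r_0)$-standard boundary, and $K_{S'}(t)\le CK_S(t)$ for all $t>0$;*
2. *$d_H(\mathcal X,S)\le\varepsilon$ and $d_H(\mathcal X,S')\le\varepsilon$;*
3. *$P(S')-P(S)\ge K_S(\varepsilon)/(24d^2)$.*

*The constant $C$ depends only on $d$, $\delta$ and $\operatorname{diam}(S)/r_0$. If $S$ satisfies the inside corkscrew condition with constants $(c_0,r_0)$, one can also require $\mathcal X\subset S\cap S'$, with $C$ then depending on $c_0$ as well.*

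Every estimator therefore errs by at least $K_S(\varepsilon)/(48d^2)$ on one of these two sets. By Theorem 1, $\hat I$ errs by $O(K_S(\varepsilon))$ on both. The same construction shows that the exponent in Corollary 1 is sharp.

**Corollary 2.** *Let $0<s<1$. There is a family of smooth domains, described in fixed coordinate patches by charts whose gradients are bounded in both $C^s$ and $W^{s,2/(1+s)}$, with the following property. For some $c>0$ and all small $\varepsilon$, every estimator has worst-case error at least $c\,\varepsilon^{2s/(1+s)}$ over this family, even for finite data satisfying $\mathcal X\subset S\subset B(\mathcal X,\varepsilon)$.*

**Remark 1.** Suppose that $S$ has a standard boundary and satisfies the inside corkscrew condition. Let $\mathcal X_n$ be an iid sample from a density supported on $S$ and bounded below there. A union bound over a net and the Borel–Cantelli lemma give $d_H(\mathcal X_n,S)\le\varepsilon_n=C'(\ln n/n)^{1/d}$ eventually almost surely, for $C'$ large. The error of $\hat I$ is then $O(K_S(\varepsilon_n))$ almost surely. Theorem 1 applies in the same way to any trajectory with a known bound on its Hausdorff distance to $S$.

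### 5.2 Sets satisfying the rolling conditions

Call $(S,\mathcal X)$ an *$(\alpha,\varepsilon)$-pair* if $S\in\mathcal R_\alpha$ and $\mathcal X\subset S\subset B(\mathcal X,\varepsilon)$.

**Theorem 3.** *Let $(S,\mathcal X)$ be an $(\alpha,\varepsilon)$-pair with $u=\varepsilon/\alpha<1$. Then*
$$2-(1+4u)^m\le\frac{\hat I}{P(S)}\le(1+u)^m\qquad\text{if }u<1/4, \tag{6}$$
$$2-(1+u)^m\le\frac{\tilde I}{P(S)}\le1, \tag{7}$$
$$(1-u/2)^m\le\frac{I^*}{P(S)}\le(1+u/2)^m. \tag{8}$$

In the next theorem an estimator $J$ is any real function of a finite data set.

**Theorem 4.** *Fix $\varepsilon>0$.*

1. *Suppose that $l_-(\alpha)\le J(\mathcal X)/P(S)\le l_+(\alpha)$ for all $\alpha>\varepsilon$ and all $(\alpha,\varepsilon)$-pairs with $\mathcal X$ finite. Then, for every $\alpha>\varepsilon$,*
$$l_-(\alpha+\varepsilon)(\alpha+\varepsilon)^m\le l_+(\alpha)\,\alpha^m .$$
*The bounds in (8) give equality for every $\alpha>\varepsilon$.*

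2. *For fixed $\alpha>\varepsilon$, let $R=\inf_J\sup|J(\mathcal X)/P(S)-1|$, where the supremum is over the $(\alpha,\varepsilon)$-pairs with $\mathcal X$ finite. With $u=\varepsilon/\alpha$,*
$$\frac{(1+u)^m-1}{(1+u)^m+1}\le R\le(1+u/2)^m-1 .$$
*Hence, for $mu\le1$ and with an absolute implied constant,*
$$R=\frac{(d-1)\varepsilon}{2\alpha}\big(1+O(mu)\big).$$
*The worst-case relative errors of $I^*$ and of $(1+mu/2)\tilde I$ have the same expansion.*

By part 1, an estimator that satisfies (8) for all $\alpha>\varepsilon$ cannot have a better upper bound at any $\alpha>\varepsilon$, nor a better lower bound at any $\alpha>2\varepsilon$.

## 6 Appendix

### 6.1 Proof of Theorem 1

#### Sketch of the proof

We do not try to identify the lines on which the count is exact. For the lower bound, we compare the count on each line with the integral of a derivative of a bounded function, and then apply the divergence theorem. This is a calibration argument.

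For the upper bound, we construct a surface that must be crossed twice by each counted interval. Where a test field is nearly constant and close to the normal, this surface is a displaced copy of $\partial S$. Elsewhere it consists of small spheres.

#### 6.1.1 Some useful lemmas

**Lemma 1.** *Let $Z$ be an $m$-rectifiable Borel set that meets the half-open segment $(p,q]$ for all $p\in A$ and $q\in\partial V$. Then $I(A,V)\le|Z|_m$.*

*Proof.* A counted component is a segment $[q_1,q_2]$ with $q_1,q_2\in\partial V$ that contains some $p\in A$. The disjoint segments $(p,q_1]$ and $(p,q_2]$ both meet $Z$. Thus $n_{A,V}(\theta,y)\le\#(Z\cap r_{\theta,y})$, and (3) applies. ∎

**Lemma 2.**

(a) *If $S$ has a standard boundary and $S\subset A\subset V$, then every test field $\xi$ satisfies*
$$I(A,V)\ge P(S)-\mathcal E_S(\xi)-2d\int_{V\setminus S}\|D\xi\| .$$

(b) *If $S\in\mathcal R_\alpha$, $0<h<\alpha$ and $\{b<-h\}\subset A\subset V\subset\{b\le h\}$, then*
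$$I(A,V)\ge\big(2-(1+h/\alpha)^m\big)P(S).$$

*Proof.* Let $g$ be Lipschitz with $|g|\le1$. On a line $r=r_{\theta,y}$, let $U$ be the union of the counted components, so that $A\cap r\subset U\subset V\cap r$. The integral of $\partial_\theta g$ over an interval is at most $2$. Therefore
$$n_{A,V}(\theta,y)\ge\int_U\partial_\theta g\ \ge\int_{S\cap r}\partial_\theta g-\int_{(V\setminus S)\cap r}(\partial_\theta g)_--\int_{(S\setminus A)\cap r}(\partial_\theta g)_+ ,$$
where $(\cdot)_\pm$ are the positive and negative parts.

Let $\psi$ be an odd, nondecreasing $C^1$ function equal to $1$ on $[\tau,\infty)$. For a test field $\xi$, take
$$g=g_\theta=G_\theta\circ\xi,\qquad G_\theta(w)=|w|\,\psi\big(\langle w,\theta\rangle/|w|\big),\qquad G_\theta(0)=0 .$$
By rotational symmetry, $\mathbb E[G_\theta(w)\theta]=\beta_\tau w$, where $\beta_\tau=\mathbb E[\theta_1\psi(\theta_1)]$. Integrating over the lines and using the divergence theorem gives
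$$\beta I(A,V)\ge\beta_\tau\int\langle\xi,\eta\rangle\,d\sigma-\int_{V\setminus S}\mathbb E(\partial_\theta g_\theta)_--\int_{S\setminus A}\mathbb E(\partial_\theta g_\theta)_+ . \tag{9}$$
The density of $\theta_1$ is $\frac{m\beta}2(1-t^2)^{(d-3)/2}$. Hence, as $\tau\to0$,
$$\beta_\tau\to\beta,\qquad \mathbb E\psi'(\theta_1)\to m\beta,\qquad \beta'_\tau:=\mathbb E[\psi'(\theta_1)\theta_2^2]=\tfrac1m\mathbb E[\psi'(\theta_1)(1-\theta_1^2)]\to\beta .$$

(a) For $w\ne0$ we have $|\nabla G_\theta(w)|\le1+\psi'(\langle w,\theta\rangle/|w|)$. Also, $\nabla g_\theta=0$ almost everywhere on $\{\xi=0\}$. So, almost everywhere,
$$\mathbb E|\partial_\theta g_\theta|\le(1+\mathbb E\psi'(\theta_1))\|D\xi\|.$$
The last integral in (9) vanishes. Let $\tau\to0$ and use $1/\beta+m\le2d$.

(b) Take $\xi=\nabla b$ on a neighbourhood of $\{|b|\le h\}$, cut off outside it. On this set,
$$\partial_\theta g_\theta=\psi'(\langle\theta,\nabla b\rangle)\,\langle\theta,D^2b\,\theta\rangle .$$
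Diagonalizing $D^2b$ at $x+t\eta_x$ yields
$$\mathbb E(\partial_\theta g_\theta)_\pm\le\beta'_\tau\sum_{i=1}^m\frac{(\kappa_i)_\pm}{1+t\kappa_i}.$$
After multiplication by the Jacobian (2), the right side is at most $\beta_\tau'(1+|t|/\alpha)^{m-1}\sum_i(\kappa_i)_\pm$. In (9), the negative parts are integrated within $0\le t\le h$ and the positive parts within $-h\le t\le0$. The two subtracted terms thus add up to at most
$$\beta_\tau'\int\sum_i|\kappa_i|\,d\sigma\int_0^h(1+t/\alpha)^{m-1}dt\le\beta_\tau'\big((1+h/\alpha)^m-1\big)P(S).$$
Since $\xi=\eta$ on $\partial S$, letting $\tau\to0$ finishes the proof. ∎

The next lemma is stated at unit scale. Fix a smooth probability density $\rho$ supported in $\mathcal B(0,1)$. Given $S$ and a test field $\xi$, put
$$\mu=(1-\langle\xi,\eta\rangle)\,\sigma+\|D\xi\|\,dz,\qquad v=\xi*\rho,\qquad\Psi(z)=z-\tfrac52v(z).$$
Then $\mu$ is a positive measure, $|v|\le1$, and
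$$\|Dv(z)\|\le C\mu(\mathcal B(z,1)). \tag{10}$$
The proof of part (c) below adapts the classical compactness argument for small excess (Maggi (2012), Chapter 22). The density bound takes the place of minimality.

**Lemma 3.** *There are $\gamma>0$ and $C$, depending only on $d$ and $\delta$, with the following property. If $S$ has a $(\delta,1)$-standard boundary and $\mu(\mathcal B(z,12))\le\gamma$, then:*

(a) *$\sigma(\mathcal B(z,11))\le C$;*

(b) *$\|Dv\|\le1/5$ on $\mathcal B(z,6)$;*

(c) *if $d(z,S)=2$, then $\Psi(z)\in\operatorname{int}S$.*

*Proof.* Take $z=0$, $\gamma\le1$ and $\Omega=\mathring{\mathcal B}(0,12)$. For $\phi\in C_c^1(\Omega)$, the divergence theorem gives
$$\int\phi\,d\sigma=\int\phi\,(1-\langle\xi,\eta\rangle)\,d\sigma+\int_S\phi\operatorname{div}\xi+\int_S\langle\nabla\phi,\xi\rangle . \tag{11}$$
This bounds $\sigma$ on each compact subset of $\Omega$, uniformly in $S$ and $\xi$, and proves (a). Part (b) follows from (10) for small $\gamma$.

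Suppose that (c) fails for every $\gamma$. Take counterexamples $(S_k,\xi_k)$ with $\mu_k(\Omega)\to0$. By the Poincaré inequality, along a subsequence $\xi_k$ converges in $L^1(\Omega)$ to a constant vector $w$ with $|w|\le1$. In particular, $\Psi_k(0)\to-\frac52w$.

By the local bound on $\sigma_k$ and compactness in $BV$, we may also assume that $\mathbf 1_{S_k}\to\mathbf 1_F$ in $L^1_{\rm loc}(\Omega)$, and that $\sigma_k$ converges vaguely in $\Omega$ to a measure $\nu$. Lower semicontinuity and the limit of (11) give
$$|D\mathbf 1_F|\le\nu=-\langle w,D\mathbf 1_F\rangle\le|w|\,|D\mathbf 1_F| . \tag{12}$$

By the density bound, every point of $\Omega$ that is a subsequential limit of points $x_k\in\partial S_k$ lies in the support of $\nu$. Since $d(0,S_k)=2$, that support contains a point of norm $2$. Thus $\nu\ne0$, and (12) forces $|w|=1$ and $D\mathbf 1_F=-w\nu$.

As $\Omega$ is convex, $\mathbf 1_F$ agrees almost everywhere with a nonincreasing function of $\langle y,w\rangle$. So, up to a null set, $F=\Omega\cap\{\langle y,w\rangle<c\}$, and $\nu$ is supported on the hyperplane $\{\langle y,w\rangle=c\}$. The set $F\cap\mathring{\mathcal B}(0,2)$ is null, so $c\le-2$. The hyperplane contains a point of norm $2$, so $c=-2$.

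The ball $Q=\mathcal B(-\frac52w,\frac14)$ lies in the open half-space. It therefore misses the support of $\nu$, and so it misses $\partial S_k$ for large $k$. Also, $|Q\cap S_k|_d\to|Q|_d$. Since $Q$ is connected, $Q\subset\operatorname{int}S_k$ for large $k$. But $\Psi_k(0)\in Q$ eventually, a contradiction. ∎

#### 6.1.2 Proof of Theorem 1

Let $A=B(\mathcal X,\varepsilon)$ and $V=B(\mathcal X,4\varepsilon)$. Then $S\subset A$ and $V\setminus S\subset B(\partial S,5\varepsilon)$. Lemma 2(a) gives
$$\hat I\ge P(S)-\mathcal E_S(\xi)-10d\,\varepsilon L_S(\xi)$$
for every test field, which proves the lower bound.

For the upper bound, rescale so that $\varepsilon=1$. This multiplies $\hat I$, $P(S)$ and $K_S(\varepsilon)$ by the same factor, and makes the boundary $(\delta,1)$-standard. Fix a test field $\xi$ and put
$$M=\mu(B(\partial S,15))\le\mathcal E_S(\xi)+15L_S(\xi).$$
Define the shell and its good part by
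$$T=\{z:2\le d(z,S)\le3\},\qquad G=\{z\in T:\mu(\mathcal B(z,12))\le\gamma\}.$$

*Step 1: the good part.* Let $Z_1=G\cap\Psi^{-1}(\partial S)$. Suppose that $z,z'\in G$ and $\Psi(z)=\Psi(z')$. Then $|z-z'|\le5$, and Lemma 3(b) gives $|z-z'|\le|z-z'|/2$. So $\Psi$ is injective on $G$.

At $z\in G$, the singular values of $D\Psi$ are at least $1-\frac52\|Dv(z)\|\ge\frac12$. Hence $\Psi$ is a local diffeomorphism near $G$, and $Z_1$ is rectifiable. The reciprocal of the tangential Jacobian of $\Psi$ at $z\in Z_1$ is at most $1+C\|Dv(z)\|$. Since $\mathcal B(z,1)\subset\mathcal B(\Psi(z),4)$, the area formula and (10) give
$$|Z_1|_m\le P(S)+C\int_{\Psi(Z_1)}\mu(\mathcal B(x,4))\,d\sigma(x)=P(S)+C\int\sigma\big(\Psi(Z_1)\cap\mathcal B(y,4)\big)\,d\mu(y).$$
If the last integrand is nonzero, then $y\in B(\partial S,4)$, and $\mathcal B(y,4)\subset\mathcal B(z,11)$ for some $z\in G$. By Lemma 3(a),
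$$|Z_1|_m\le P(S)+CM.$$

*Step 2: the bad part.* Choose a maximal family of points $z_j\in T\setminus G$ with mutual distances at least $1/4$. The open balls $\mathring{\mathcal B}(z_j,1/4)$ cover $T\setminus G$. Let $Z_2$ be the union of their boundaries.

The balls $\mathcal B(z_j,12)$ lie in $B(\partial S,15)$, their overlap is bounded in terms of $d$, and each has $\mu$-measure greater than $\gamma$. There are thus at most $CM/\gamma$ of them, and $|Z_2|_m\le CM$.

*Step 3: separation.* Let $p\in A$ and $q\in\partial V$. Then $d(p,S)\le2$ and $d(q,S)\ge3$. So $[p,q]$ contains a segment $[p',q']\subset T$ with $d(p',S)=2$ and $d(q',S)=3$. Its length is at least $1$.

If $[p',q']\subset G$, then $\Psi(p')\in\operatorname{int}S$ by Lemma 3(c), whereas $\Psi(q')\notin S$ because $|\Psi(q')-q'|\le5/2$. By continuity, $(p',q')$ meets $Z_1$.

Otherwise $(p',q')$ meets one of the open balls of Step 2. It is longer than the diameter of that ball, so it meets $Z_2$.

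Lemma 1 now gives $\hat I\le|Z_1\cup Z_2|_m\le P(S)+CM$. Taking the infimum over $\xi$ completes the proof. ∎

### 6.2 Proof of Corollary 1

Choose nonnegative $\chi_j\in C_c^\infty(U_j)$ with $\sum_j\chi_j\le1$, and with equality near $\partial S$. The map $N(p)=(-p,1)/\sqrt{1+|p|^2}$ is $1$-Lipschitz, and $\eta=N(\nabla g_j)$ almost everywhere on $\partial S\cap U_j$. For smooth $w_j:\mathbb R^m\to\mathbb R^m$, consider the test field
$$\xi=\sum_j\chi_j\,N(w_j(x')),$$
each term being written in its own coordinates. Applying (4) to each term gives
$$\mathcal E_S(\xi)\le C\sum_j\|\nabla g_j-w_j\|_{L^2}^2.$$

On the support of $\chi_j$ we have $|x_d-g_j(x')|\le C\,d(x,\partial S)$. This follows from the Lipschitz property when a nearest boundary point lies in $U_j$. Otherwise $d(x,\partial S)$ is bounded below and the left side is bounded above. The vertical sections of $B(\partial S,r)\cap\operatorname{supp}\chi_j$ thus have length at most $Cr$, and
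$$K_S(t)\le Ct+C\sum_j\Big(\|\nabla g_j-w_j\|_{L^2}^2+t\,|Dw_j|(\mathbb R^m)\Big). \tag{13}$$
By mollification, (13) holds for all $w_j\in L^2$ whose derivative is a finite measure. It remains to choose $w_j$ and apply Theorem 1.

If $\nabla g_j$ has bounded variation, take $w_j=\nabla g_j$.

If $\nabla g_j$ is $s$-Hölder, mollify it at the scale $\lambda=t^{1/(1+s)}\le1$. The corresponding term in (13) is at most $C(\lambda^{2s}+t\lambda^{s-1})=2Ct^{2s/(1+s)}$.

In the Sobolev case we threshold the Haar expansion, as Cohen, DeVore, Petrushev and Xu (1999) do for the pair $(L^2,BV)$. Put $p=2/(1+s)\in(1,2)$, so that $2-p=sp$. Expand a component $f$ of $\nabla g_j$ as $f=\sum_hc_hh$. Each Haar function $h$ is normalized so that $|h|$ is the indicator of a dyadic cube $Q_h$, of side $\ell_h$. Its squared $L^2$ norm is $\ell_h^m$, and its total variation is at most $C\ell_h^{m-1}$.

Let $w$ retain the terms with $|c_h|>t/\ell_h$. Then
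$$\|f-w\|_{L^2}^2+t|Dw|(\mathbb R^m)\le C\sum_h\ell_h^m\min\Big\{c_h^2,\frac{t|c_h|}{\ell_h}\Big\}\le Ct^{sp}\sum_h\ell_h^{m-sp}|c_h|^p .$$
Since $h$ has mean zero, Jensen's inequality gives
$$|c_h|^p\le\ell_h^{-2m}\iint_{Q_h\times Q_h}|f(x)-f(y)|^p\,dx\,dy.$$
The sum of $\ell^{-m-sp}$ over the dyadic cubes containing both $x$ and $y$ is at most $C|x-y|^{-m-sp}$. Hence
$$\sum_h\ell_h^{m-sp}|c_h|^p\le C\iint\frac{|f(x)-f(y)|^p}{|x-y|^{m+sp}}\,dx\,dy<\infty .$$
As $sp=2s/(1+s)$, the result follows. ∎

### 6.3 Proofs of Theorem 2 and Corollary 2

For $0<a\le1/2$, $\lambda>0$, $i\ne j$ and $\varphi\in\{0,\pi/2,\pi,3\pi/2\}$, consider the shear
$$\Phi(x)=x+a\lambda\sin(x_i/\lambda+\varphi)\,e_j .$$
It preserves volume. Both $\Phi$ and $\Phi^{-1}$ are $2$-Lipschitz and move points by at most $a\lambda$. The inverse transpose of $D\Phi$ is
$$H=\mathrm{Id}-q\,e_ie_j^{T},\qquad q=a\cos(x_i/\lambda+\varphi).$$

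Let $S$ have a $(\delta,r_0)$-standard boundary. Then $S'=\Phi(S)$ has finite perimeter, and its normal satisfies $\eta'\circ\Phi=H\eta/|H\eta|$. The tangential Jacobian of $\Phi$ on $\partial S$ is $|H\eta|$. The Lipschitz bounds show that $S'$ has a $(4^{-m}\delta,r_0)$-standard boundary.

**Lemma 4.** *For all such $a$ and $\lambda$, one can choose $i,j,\varphi$ so that $P(S')\ge\big(1+a^2/(6d^2)\big)P(S)$.*

*Proof.* Decompose $H\eta=(1-q\eta_i\eta_j)\eta+w$ with $w\perp\eta$. Then $|w|^2=q^2\eta_j^2(1-\eta_i^2)\ge q^2\eta_j^4$. Both $|H\eta|$ and $1-q\eta_i\eta_j$ lie in $(0,3/2]$, and their squares differ by $|w|^2$. Thus
$$|H\eta|\ge1-q\eta_i\eta_j+\tfrac13q^2\eta_j^4 .$$
Over the four phases, $q$ has mean $0$ and $q^2$ has mean $a^2/2$. Over the pairs $i\neq j$, the mean of $\eta_j^4$ is at least $d^{-2}$. Integrating over $\partial S$ shows that the average of $P(S')$ over all choices satisfies the bound, so some choice does. ∎

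*Proof of Theorem 2.* Put $c_0=1$ if the corkscrew condition is not assumed. Apply Lemma 4 with
$$a^2=\frac{K_S(\varepsilon)}{4P(S)},\qquad a\lambda=\frac{c_0\varepsilon}4 .$$
By (5), $0<a\le1/2$. This gives assertion 3.

Let $\mathcal X$ be a finite $\varepsilon/4$-net of $S$. Under the corkscrew condition, replace each of its points $x$ by the centre $z$ of a ball of radius $c_0\varepsilon/4$ contained in $S\cap\mathcal B(x,\varepsilon/4)$. Then $\Phi^{-1}(z)\in S$, so $z\in S\cap S'$. In either case $d_H(\mathcal X,S)\le\varepsilon/2$ and $d_H(S,S')\le\varepsilon/4$, which gives assertion 2.

It remains to bound $K_{S'}$. A change of variables gives $L_{S'}(\zeta\circ\Phi^{-1})\le4L_S(\zeta)$ for every test field $\zeta$. Let $\xi$ be a test field.

*Case $t\ge\varepsilon$.* Since $|\eta'\circ\Phi-\eta|\le2a$, identity (4) gives
$$\mathcal E_{S'}(\xi\circ\Phi^{-1})\le C\mathcal E_S(\xi)+Ca^2P(S).$$
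Hence $K_{S'}(t)\le CK_S(t)+CK_S(\varepsilon)\le CK_S(t)$.

*Case $t<\varepsilon$.* Here we turn the field along with the normal. Define
$$\Lambda(H,w)=|w|\frac{Hw}{|Hw|},\qquad\Lambda(H,0)=0.$$
This map preserves $|w|$, and it is Lipschitz on $\{\|H-\mathrm{Id}\|\le1/2\}\times\mathcal B(0,1)$. Put
$$\chi=(1-d(\cdot,\partial S)/r_0)_+,\qquad\zeta=\Lambda\big(\mathrm{Id}+\chi(H-\mathrm{Id}),\,\xi\big).$$
On $\partial S$ we have $\zeta=\Lambda(H,\xi)$ and $\eta'\circ\Phi=\Lambda(H,\eta)$. By (4),
$$\mathcal E_{S'}(\zeta\circ\Phi^{-1})\le C\mathcal E_S(\xi).$$
Also, almost everywhere,
$$\|D\zeta\|\le C\|D\xi\|+C\Big(\frac a\lambda+\frac1{r_0}\Big)\mathbf 1_{B(\partial S,r_0)} .$$
Together with (1), these bounds yield
$$K_{S'}(t)\le CK_S(t)+CtP(S)\Big(\frac a\lambda+\frac1{r_0}\Big).$$
Since $K_S(t)/t$ is nonincreasing,
$$tP(S)\frac a\lambda=\frac{tK_S(\varepsilon)}{c_0\varepsilon}\le\frac{K_S(t)}{c_0}.$$
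Since $t\le r_0$, (5) gives $tP(S)/r_0\le\max\{1,d\operatorname{diam}(S)/r_0\}K_S(t)$. This proves assertion 1. ∎

*Proof of Corollary 2.* Let $S$ be the unit ball, which satisfies the corkscrew condition with $c_0=1/2$ and $r_0=1$. Apply Lemma 4 with $\lambda=\varepsilon^{1/(1+s)}$ and $a=\lambda^s/8$. Then $a\lambda=c_0\varepsilon/4$. As above, $S$ and $S'$ share a finite inner data set at Hausdorff distance at most $\varepsilon$ from both. Their areas differ by at least $c\,\varepsilon^{2s/(1+s)}$.

The map $\Phi^{-1}-\mathrm{Id}$ is $O(\varepsilon)$, its first derivatives are $O(\lambda^s)$, and its second derivatives are $O(\lambda^{s-1})$. By the implicit function theorem and a fixed cutoff, for small $\varepsilon$ the charts of $S'$ differ from fixed smooth charts of $S$ by functions $f_j$, supported in a fixed compact set, with
$$|\nabla f_j(x)-\nabla f_j(y)|\le C\min\{\lambda^s,\lambda^{s-1}|x-y|\}.$$
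This bounds the $C^s$ seminorms uniformly in $\lambda$. It also bounds the $W^{s,p}$ seminorms, because
$$\int_{\mathbb R^m}\min\{\lambda^s,\lambda^{s-1}|h|\}^p\,|h|^{-m-sp}\,dh$$
is finite and independent of $\lambda$. The ball and these sets $S'$ form the required family. ∎

### 6.4 Proofs of Theorems 3 and 4

The sharp constants come from the following stability inequality. Its proof compares both boundaries with the surface halfway between them.

**Lemma 5.** *Let $S\in\mathcal R_\alpha$, $S'\in\mathcal R_{\alpha'}$ and $d_H(S,S')\le\varepsilon<\min\{\alpha,\alpha'\}$. Then*
$$\Big(1-\frac\varepsilon{2\alpha'}\Big)^mP(S')\le\Big(1+\frac\varepsilon{2\alpha}\Big)^mP(S).$$
*Equality holds for concentric balls of radii $\alpha$ and $\alpha'=\alpha+\varepsilon$.*

*Proof.* Let $b$ and $b'$ be the two signed distances. We first show that
$$|b-b'|\le\varepsilon\quad\text{on }\mathbb R^d. \tag{14}$$
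If $z\notin S'$, then $b(z)\le d(z,S)\le b'(z)+\varepsilon$.

If $z\in S'$, then $b(z)\le\varepsilon$, and $z=x+b(z)\eta_x$ for a nearest point $x\in\partial S$. For $\varepsilon<t<\alpha$, the point $x+t\eta_x$ is at distance $t$ from $S$, so it lies outside $S'$. Hence $-b'(z)\le t-b(z)$. Letting $t\downarrow\varepsilon$ gives $b(z)\le b'(z)+\varepsilon$ again. Exchanging the two sets proves (14).

Fix $0<\tau<\varepsilon$ and put $h=(\varepsilon+\tau)/2$. Let $\phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\tau]$ and to $1$ on $[\tau,\infty)$. By (14), both $|b|$ and $|b'|$ are at most $h$ on $\{|b+b'|\le\tau\}$. So we may define
$$F=\int_{\{|b+b'|\le\tau\}}\phi'(b+b')\,\big(1+\langle\nabla b,\nabla b'\rangle\big)\,dz .$$

The integrand is nonnegative. In the normal coordinates $z=x+t\eta_x$ of $S$, it equals
$$\frac{d}{dt}\,\phi\big((b+b')(x+t\eta_x)\big).$$
By (14), $b+b'\ge\tau$ at $t=h$, and $b+b'\le-\tau$ at $t=-h$. The integral of this derivative over $[-h,h]$ is therefore $1$ for every $x\in\partial S$. By (2),
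$$(1-h/\alpha)^mP(S)\le F\le(1+h/\alpha)^mP(S).$$

The definition of $F$ is symmetric in $S$ and $S'$, so the same bounds hold with $\alpha'$ and $S'$. Hence
$$(1-h/\alpha')^mP(S')\le(1+h/\alpha)^mP(S),$$
and we let $\tau\to0$. For the concentric balls, both sides of the asserted inequality equal the area of a sphere of radius $\alpha+\varepsilon/2$. ∎

*Proof of Theorem 3.* For (6), note that
$$S\subset B(\mathcal X,\varepsilon)\subset\{b\le\varepsilon\},\qquad B(\mathcal X,4\varepsilon)\subset\{b\le4\varepsilon\}.$$
The lower bound is Lemma 2(b) with $h=4\varepsilon$. On $\partial B(\mathcal X,4\varepsilon)$ we have $b\ge3\varepsilon$. So Lemma 1 applies with $Z=\{b=t\}$ for any $t\in(\varepsilon,3\varepsilon)$. This surface has area at most $(1+t/\alpha)^mP(S)$, and we let $t\downarrow\varepsilon$.

For (7), we check that
$$\{b<-\varepsilon\}\subset C_\alpha(\mathcal X)\subset S.$$
A point $z\notin S$ lies in an open ball of radius $\alpha$ that misses $S$. One can take the ball centred at $z$ if $b(z)\ge\alpha$, and the outside rolling ball at its projection otherwise. This gives the second inclusion.

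If $\mathring{\mathcal B}(z,\alpha)$ misses $\mathcal X$, then $\mathring{\mathcal B}(z,\alpha-\varepsilon)$ misses $S$, so $b\ge-\varepsilon$ on $\mathring{\mathcal B}(z,\alpha)$. This gives the first inclusion.

The lower bound in (7) is now Lemma 2(b) with $h=\varepsilon$. The upper bound is Lemma 1 with $Z=\partial S$, since $\operatorname{int}C_\alpha(\mathcal X)\subset\operatorname{int}S$ and $\partial B(\mathcal X,\varepsilon)$ misses $\operatorname{int}S$.

For (8), the pair $(S,\alpha)$ is a competitor in the definition of $I^*$, which gives the upper bound. Any competitor $(S',\alpha')$ satisfies $S'\subset B(\mathcal X,\varepsilon)\subset B(S,\varepsilon)$, and likewise $S\subset B(S',\varepsilon)$. Lemma 5, with the sets exchanged, gives
$$(1-u/2)^mP(S)\le\Big(1+\frac{\varepsilon}{2\alpha'}\Big)^mP(S').$$
Taking the infimum gives the lower bound. ∎

*Proof of Theorem 4.* Fix $\alpha>\varepsilon$ and $0<\tau<\varepsilon$. Let $S_1=\mathcal B(0,\alpha+\tau)$ and $S_2=\mathcal B(0,\alpha+\varepsilon)$, and let $\mathcal X$ be a finite $\tau$-net of $S_1$. Then
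$$\mathcal X\subset S_1\subset S_2\subset B(\mathcal X,\varepsilon),\qquad S_1\in\mathcal R_\alpha,\qquad S_2\in\mathcal R_{\alpha+\varepsilon}\subset\mathcal R_\alpha .$$

In part 1 we obtain
$$l_-(\alpha+\varepsilon)P(S_2)\le J(\mathcal X)\le l_+(\alpha)P(S_1),$$
and we let $\tau\to0$. For the bounds in (8), both sides of the resulting inequality equal $(\alpha+\varepsilon/2)^m$.

In part 2, any value $J(\mathcal X)$ has relative error at least
$$\frac{P(S_2)-P(S_1)}{P(S_2)+P(S_1)}$$
on one of the two balls. Letting $\tau\to0$ gives the lower bound on $R$. The upper bound follows from (8), since $1-(1-u/2)^m\le(1+u/2)^m-1$.

For $mu\le1$, both bounds equal $mu/2+O(m^2u^2)$. Finally, by (7),
$$1-\frac{mu}2-O(m^2u^2)\le\frac{(1+mu/2)\tilde I}{P(S)}\le1+\frac{mu}2,$$
which proves the last assertion. ∎

## References

Aaron, C., Cholaquidis, A. and Fraiman, R. (2020). Surface and length estimation based on Crofton's formula. arXiv:2007.08484. Later retitled *Estimation of surface area*.

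Ambrosio, L., Colesanti, A. and Villa, E. (2008). Outer Minkowski content for some classes of closed sets. *Math. Ann.* 342, 727–748.

Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.

Chazal, F., Cohen-Steiner, D., Lieutier, A. and Thibert, B. (2009). Stability of curvature measures. *Computer Graphics Forum* 28. arXiv:0812.1390.

Cohen, A., DeVore, R., Petrushev, P. and Xu, H. (1999). Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.* 121, 587–628.

Cohen-Steiner, D. and Commaret, A. (2024). Persistent intrinsic volumes. arXiv:2407.14469.

Edelsbrunner, H. and Pausinger, F. (2016). Approximation and convergence of the intrinsic volume. *Adv. Math.* 287, 674–703.

Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93, 418–491.

Federer, H. (1969). *Geometric Measure Theory*. Springer.

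Maggi, F. (2012). *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press.

Micchelli, C. A. and Rivlin, T. J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1–54. Plenum.

Walther, G. (1999). On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. *Math. Methods Appl. Sci.* 22, 301–316.
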